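\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Fb}{\bar F}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}
\title{Ordering Many Products under Markov Chain Substitution: How Replenishment Time Uncertainty Determines the Approximability of High-Volume Profit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an inventory system with any number of products, Poisson demand, Markov chain substitution and a linear storage constraint. All products are replenished together, after a positive time $T$ with finite mean. Assuming $\mathrm{P}\ne\mathrm{NP}$, we classify profit maximization in the high-volume limit for every distribution of $T$. It is solvable in polynomial time if $T$ is constant, and has no polynomial-time approximation scheme otherwise. It has a constant-factor approximation if and only if $T$ is bounded away from zero, so it has none when $T$ is exponential. The attainable ratio is polynomially related to a covering number of the one-product newsvendor with demand $T$. When there are no purchase or holding costs, we obtain the ratio $O(\log 2\rho)$ at every demand volume, where $\rho=E T^2/(ET)^2$. If products may differ in size, a fixed power of $\log\rho$ is unavoidable for some distributions.
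\end{abstract}

\section{Introduction}\label{intro}

A retailer who keeps related products in one facility has to weigh three effects. Customers who meet an empty shelf may buy something else, the products compete for space, and the date of the next delivery may be uncertain. \citet{BK} analyzed these effects together for two products with Poisson demand. They proved that the profit is submodular under both a fixed and an exponential replenishment time, and they used the same search algorithm in both cases. With two products, uncertainty about the delivery thus changes the best order but not the method for finding it.

In this paper we ask when good order quantities can be computed for many products, and we find that the two cases are then at opposite extremes. We let a customer who fails to find product $i$ try product $j$ with probability $p_{ij}$, repeatedly, until she buys or leaves. This is the Markov chain choice model of \citet{BGG}, for which the best unconstrained assortment for a single customer can be found in polynomial time. We mainly consider the limit in which demand rates and capacity grow in proportion. Integrality and Poisson noise disappear in this limit, and the replenishment time $T$ is the only random quantity left.

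The main result classifies the high-volume problem for every positive $T$ with finite mean. Assuming $\mathrm P\ne\mathrm{NP}$, there are three cases.
\begin{center}
\begin{tabular}{ll}
\hline
Replenishment time & Possible in polynomial time\\
\hline
Constant & Exact solution\\
Random, bounded away from zero & Some constant ratio, but not every ratio above 1\\
Not bounded away from zero & No constant ratio\\
\hline
\end{tabular}
\end{center}
The last case includes the exponential, gamma and lognormal distributions. There is also a quantitative form. Let $\kappa$ be the number of stock levels that an ordinary newsvendor with demand $T$ needs so that, whatever the unit cost, one of them earns half the optimal profit. Then the ratio $7\kappa$ is attainable and the ratio $\kappa^\delta/6$ is not, where $\delta>0$ is an absolute constant.

These lower bounds come from purchase costs and hold even when space is plentiful. We also show that scarce space can take the place of costs. Without purchase or holding costs, the Poisson problem itself can be approximated within $O(\log 2\rho)$, where $\rho=ET^2/(ET)^2$. For suitable distributions and products of unequal size, it cannot be approximated within $(\log_2\rho)^\delta/6$. All lower bounds are worst-case statements. The exponent $\delta$ is small, and the hard instances have widely spread prices and, for exponential $T$, thin margins.

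The source of the difficulty is that the set of available products can only shrink during a cycle. As the cycle ages, a further sale becomes less likely to take place, so each product has a time beyond which it is not worth stocking. A product that should last long must also be on the shelf at the start, where it takes customers from products that can only earn early. We express this conflict as a problem about record values along a Markov chain. That problem can be composed with itself, which amplifies a small hardness gap without limit. Amplification by self-composition is a classical idea, used for longest paths by \citet{KMR}.

Much of the work on substitution treats substituted demand as a fixed proportion of unmet demand. \citet{NR} and \citet{ZXS} do so with a single substitution attempt, and in the latter paper even deterministic demand leads to a discrete submodular maximization problem. \citet{HGS} combine fixed proportions of customer types with a random total demand, as in our limit, and give a dynamic program that is exponential in the number of products. For Markov chain choice, \citet{FT} describe the attainable sales rates by a small linear system, and \citet{Mou} obtain sublinear regret for an inventory problem with ordering costs. Our result for constant $T$ is in essence a consequence of that description, and we include it for comparison.

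A second line of work follows individual customers, as in \citet{MvR}, and seeks approximation guarantees for revenue under a capacity constraint. When the number of customers has an increasing failure rate, \citet{ALS} and \citet{SUS} obtain constant ratios for multinomial logit choice, the latter also with unequal product sizes. Under the same distributional assumption and with equal sizes, \citet{FHZ} lose only a constant factor relative to the single-customer problem for any substitutable choice model. Guarantees for general distributions were posed as an open question by \citet{ALS}. \citet{SU} obtain them for equal prices, including a fraction $1-1/e-\varepsilon$ of the optimum for Markov chain choice with unequal sizes. They remark that in their setting the dynamic problem may be no harder than the static one. The hardness results that we know of \citep{GLS,AFLS,DGSY} already hold for one customer, and for Markov chain choice with a storage constraint they exclude only ratios close to one.

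We add three things to this literature. First, we prove that stockout substitution can rule out every constant ratio for a choice model whose single-customer problem is tractable. Second, for high-volume profit, we identify exactly the distributions for which this happens and give an algorithm for all others. Third, we show that the constant guarantee of \citet{SU} for unequal sizes does not extend to unequal prices, and we give a logarithmic guarantee in its place.

Section \ref{model} describes the model and its limit. Section \ref{fixed} treats a fixed replenishment time, and Section \ref{random} proves the lower bounds for a random one. Section \ref{algo} gives the algorithm and completes the classification. Section \ref{storage} considers limited storage without costs, and Section \ref{concl} concludes. Three supporting lemmas are proved in the appendix.

\section{Model description}\label{model}

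There are $n$ products. Customers whose first request is for product $i$ arrive in independent Poisson streams with rates $\lambda_i\ge0$. A request for a product in stock results in a sale. After a failed request for $i$, the customer requests $j$ with probability $p_{ij}$ and leaves with probability $1-\sum_jp_{ij}$. Equivalently, she draws a path of the Markov chain and buys the first available product on it. We assume that $P=(p_{ij})$ has spectral radius below one, and we write $\Lambda=(I-P^\top)^{-1}=\sum_{k\ge0}(P^\top)^k$. For $n=2$ and $p_{11}=p_{22}=0$ this is the demand process of \citet{BK}.

When the set of available products is $A$, let $\sigma_i(A)$ and $\zeta_i(A)$ be the rates of successful and failed requests for $i$. They are determined by the linear system
\begin{equation}\label{rates}
\sigma(A)+\zeta(A)=\lambda+P^\top\zeta(A),\qquad \sigma_i(A)=0\ \ (i\notin A),\qquad \zeta_i(A)=0\ \ (i\in A).
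\end{equation}
The description by paths shows that $\sigma_i(A)\ge\sigma_i(A')$ whenever $i\in A\subseteq A'$.

Each cycle begins with stock $Q\in\mathbb Z_+^n$ and lasts a time $T$ that is independent of demand. Throughout, $T>0$ almost surely and $ET<\infty$. We write
\[
\Fb(t)=\Pr(T>t),\qquad M(s)=E\min(T,s)=\int_0^s\Fb(t)\,dt,\qquad t_{\min}=\operatorname{ess\,inf}T .
\]
Product $i$ has price $r_i\ge0$, unit cost $c_i\ge0$ and size $a_i>0$, and the capacity is $C>0$. If $\hat x(t)$ is the vector of sales up to time $t$, the expected cycle profit is
\[
\Pi(Q)=E\,[r\cdot\hat x(T)]-c\cdot Q .
\]
A charge $h_i$ per leftover unit is covered by adding $h_i$ to both $r_i$ and $c_i$. The profit per unit time is $\Pi(Q)/ET$. The \emph{Poisson problem} is to maximize $\Pi(Q)$ subject to $a\cdot Q\le C$.

We next define the limit. For $q\in\mathbb R_+^n$ and $t\ge0$, consider the system
\begin{equation}\label{lcp}
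x+z=d+P^\top z,\qquad x\le q,\qquad z\ge0,\qquad z_i(q_i-x_i)=0\ \text{ for all } i,
\end{equation}
with $d=\lambda t$. It says that $z=(d+P^\top z-q)^+$ and $x=\min(q,d+P^\top z)$. For solutions with data $(d,q)$ and $(d',q')$, both $|x-x'|$ and $|z-z'|$ are therefore at most $|d-d'|+|q-q'|+P^\top|z-z'|$, componentwise. Iteration gives
\begin{equation}\label{stab}
|x-x'|,\ |z-z'|\ \le\ \Lambda\,(|d-d'|+|q-q'|).
\end{equation}
Thus the solution is unique. It exists by Lemma \ref{sched} below, and we denote its first component by $x(t,q)$. The \emph{high-volume problem} is
\[
\pi^*=\max\{\pi(q):q\ge0,\ a\cdot q\le C\},\qquad \pi(q)=E\,[r\cdot x(T,q)]-c\cdot q .
\]

It is convenient to work with stockout times. A \emph{schedule} is a family of sets $A_t=\{i:\tau_i>t\}$, $t\ge0$, where $\tau\in[0,\infty)^n$. Its order vector is $\int_0^\infty\sigma(A_t)\,dt$.

\begin{lem}\label{sched}
(i) If $q$ is the order vector of a schedule, then $x(t,q)=\int_0^t\sigma(A_u)\,du$ and
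\begin{equation}\label{profit}
\pi(q)=\int_0^\infty\sum_i\big(r_i\Fb(t)-c_i\big)\,\sigma_i(A_t)\,dt .
\end{equation}
(ii) For every $q\ge0$ there is a schedule with $x(t,q)=\int_0^t\sigma(A_u)\,du$ for all $t$, computable in polynomial time for rational data. Its order vector $q'$ satisfies $q'\le q$ and $\pi(q')\ge\pi(q)$.
\end{lem}

Let $\Pi_N$ be the profit in the Poisson problem with rates $N\lambda$ and capacity $NC$.

\begin{lem}\label{limit}
For all $N>0$ and $Q\in\mathbb Z_+^n$, with the last square root taken componentwise,
\[
|\Pi_N(Q)-N\pi(Q/N)|\le\sqrt{N\,ET}\ \ r\cdot\Lambda\sqrt{\Lambda\lambda}.
\]
\end{lem}

By this lemma and \eqref{stab}, the optimal Poisson profit is $N\pi^*+O(\sqrt N)$, and ordering $\lfloor Nq\rfloor$ earns $N\pi(q)+O(\sqrt N)$.

For $\alpha\ge1$, an \emph{$\alpha$-approximation} is a polynomial-time algorithm that takes rational data $(\lambda,P,r,c,a,C)$ and returns a feasible order with at least $1/\alpha$ of the optimal profit. The distribution of $T$ is fixed and is not part of the input. An algorithm or a reduction may use finitely many rational constants that depend on it.

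\section{Fixed Replenishment Time}\label{fixed}

Following \citet{FT}, define
\[
\mathcal P=\{y\ge0:\ y+z=\lambda+P^\top z\ \text{ for some } z\ge0\}.
\]

\begin{thm}\label{thm:fixed}
The set $\mathcal P$ is the convex hull of the vectors $\sigma(A)$, and a rational point of $\mathcal P$ can be written in polynomial time as a convex combination of at most $n+1$ of them. If $T$ is constant and is taken as the unit of time, then any solution of the linear program
\[
\max\{(r-c)\cdot q:\ q\in\mathcal P,\ a\cdot q\le C\}
\]
solves the high-volume problem.
\end{thm}

\begin{proof}
The convex set $\mathcal P$ contains every $\sigma(A)$ by \eqref{rates}. If $y\in\mathcal P$, then $(y,z)$ solves \eqref{lcp} with $t=1$ and $q=y$. Hence $y=x(1,y)=\int_0^1\sigma(A_t)\,dt$ for the schedule of Lemma \ref{sched}(ii), which contains at most $n+1$ different sets.

Now let $T=1$. We have just seen that $\pi(y)=(r-c)\cdot y$ for $y\in\mathcal P$. For any feasible $q$, the vector $y=x(1,q)$ lies in $\mathcal P$ and satisfies $y\le q$. So $y$ is feasible and $\pi(q)\le(r-c)\cdot y$.
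\end{proof}

\section{Random Replenishment Time}\label{random}

We first define the measure of uncertainty that governs the problem. A newsvendor with demand $T$, price one and unit cost $\gamma$ earns $M(s)-\gamma s$ from the stock $s$. For $0<\gamma<1$ an optimal stock and the optimal profit are
\[
s_\gamma=\inf\{t:\Fb(t)\le\gamma\}\in(0,\infty),\qquad \omega(\gamma)=\int_0^\infty(\Fb(t)-\gamma)^+dt>0 .
\]
We use the same formula for $\omega(\gamma)$ for all $\gamma\ge0$. Let $\kappa=\kappa(T)$ be the least size of a finite set $\mathcal S\subset(0,\infty)$ such that
\begin{equation}\label{cover}
\max_{s\in\mathcal S}\,\big(M(s)-\gamma s\big)\ge\omega(\gamma)/2\qquad\text{for all }\gamma\in(0,1).
\end{equation}
If there is no such set, then $\kappa=\infty$.

For $0\le\gamma<1$, the function $g_\gamma=(\Fb-\gamma)^+/\omega(\gamma)$ is a probability density. It describes when, within a cycle, a product with cost-to-price ratio $\gamma$ earns its profit. Let $G_\gamma(s)=\int_0^sg_\gamma$. If $0\le\gamma'<\gamma<1$, the ratio $g_\gamma/g_{\gamma'}$ is nonincreasing on $[0,s_\gamma)$. Thus $g_\gamma$ is stochastically smaller than $g_{\gamma'}$ conditioned on this interval, that is,
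\begin{equation}\label{mlr}
G_{\gamma'}(s)\le G_\gamma(s)\,G_{\gamma'}(s_\gamma)\qquad\text{for }s\le s_\gamma .
\end{equation}
In particular $G_{\gamma'}\le G_\gamma$ everywhere.

\begin{lem}\label{kappa}
(i) If $t_{\min}=0$, then $\kappa=\infty$. Otherwise $\kappa\le1+\log_2(ET/t_{\min})$.

(ii) If $L$ and $b$ are positive integers with $Lb<\kappa$, there are $1>\gamma_1>\dots>\gamma_L>0$ with $G_{\gamma_\ell}(s_{\gamma_{\ell-1}})\le2^{-b}$ for $\ell=2,\dots,L$.
\end{lem}

The next theorem is the main result of the paper.

\begin{thm}\label{thm:hard}
There is an absolute constant $\delta>0$ for which the following statements hold, both for the high-volume problem and for the Poisson problem. They hold even if all $a_i=1$ and the capacity is too large to matter.
\begin{enumerate}
\item[(i)] If $T$ is not constant, there is an $\alpha>1$, depending on its distribution, such that no $\alpha$-approximation exists unless $\mathrm P=\mathrm{NP}$.
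\item[(ii)] If $\alpha$ is a constant with $1\le\alpha\le\kappa^\delta/6$, no $\alpha$-approximation exists unless $\mathrm P=\mathrm{NP}$. When $t_{\min}=0$ this applies to every constant $\alpha$.
\item[(iii)] If $T$ is exponential and $\epsilon\in(0,1)$, no $2^{(\log n)^{1-\epsilon}}$-approximation exists unless every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time.
\end{enumerate}
\end{thm}

The rest of the section proves the theorem. We use one known fact \citep{BeK}: there is a constant $\eta_0>0$ such that, given a graph $(V,\mathcal E)$ of maximum degree three and a number $b\le|V|$, it is NP-hard to distinguish whether its independence number is at least $b$ or at most $b-\eta_0|V|$. For a set $X$ of vertices of a digraph, let $\cut(X)$ be the number of arcs that enter $X$ from outside, and let $\cut^*=\max_X\cut(X)$.

\begin{lem}\label{cutgap}
For some rational $\eta\in(0,1]$ the following problem is NP-hard. We are given a rational $d\in[\eta,1]$ and a digraph with $m$ vertices in layers $1,\dots,6$, in which every arc leads to a higher layer and all out-degrees are at most three. We must distinguish the \emph{yes case} $\cut^*\ge dm$ from the \emph{no case} $\cut^*\le(d-\eta)m$.
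\end{lem}

\begin{proof}
Color $(V,\mathcal E)$ greedily with the colors $2,\dots,5$, use the colors as layers, and direct each edge upward. For each $v\in V$ add a new vertex in layer 1 with an arc to $v$. For each directed edge $(u,v)$ of the graph add a new vertex in layer 6 with an arc from $v$. The out-degree of $v$ now equals its original degree, and $m=2|V|+|\mathcal E|\le4|V|$.

It is optimal to leave layer 1 out of $X$ and to put layer 6 in. If $y$ is the indicator of $X\cap V$, then
\[
\cut(X)=\sum_vy_v+\sum_{(u,v)}\big[y_v(1-y_u)+1-y_v\big]=|\mathcal E|+\sum_vy_v-\sum_{(u,v)}y_uy_v .
\]
Removing one end of an edge inside $X$ does not decrease this, so its maximum is $|\mathcal E|$ plus the independence number. Take $d=(|\mathcal E|+b)/m\le1$ and a rational $0<\eta\le\min(1,\eta_0/4)$. If $d<\eta$ the no case is impossible, so we may assume $d\ge\eta$.
\end{proof}

Given such a digraph and $0<\varepsilon\le1/6$, we define the \emph{basic chain}. It has two products $v^+$ and $v^-$ for each vertex $v$. Customers arrive at total rate one and start at $v^+$ for a uniformly chosen $v$. From $v^+$ they move to $v^-$ with probability one. From $v^-$ they move to $u^+$ with probability $\varepsilon$ for each arc $(v,u)$, and otherwise leave. A path uses at least one arc of the digraph with probability at most $3\varepsilon$, and at least two with probability at most $9\varepsilon^2$.

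Each reduction below creates a gap between the values of $\pi^*$ in the yes and no cases. Three observations turn such a gap into the stated conclusion.
\begin{itemize}
\item In parts (i) and (ii), prices and costs come from a finite list of real constants, and the solution used in the yes case has $\sum_iq_i$ bounded by a constant. We round prices down and costs up to rationals. This preserves the bound in the no case and changes the bound in the yes case by an arbitrarily small constant.
\item The value $\pi(q)$ of an algorithm's output can be computed to any constant accuracy. Indeed, $r\cdot x(t,q)$ is computable by Lemma \ref{sched} and is Lipschitz in $t$ with constant $\max_ir_i$. We may therefore replace $T$ by a fixed, finitely supported rational approximation in $L^1$.
\item By Lemma \ref{limit} and \eqref{stab}, we can choose $N$ with polynomially many digits so that any $\alpha$-approximate Poisson solution $Q$ has $\pi(Q/N)\ge\pi^*/\alpha$, up to an arbitrarily small additive constant. So it suffices to treat the high-volume problem.
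\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:hard}(i)]
Since $T$ is not constant, $0<\Fb(t)<1$ for some $t$. Fix $\gamma\in(\Fb(t),1)$. Then $s_\gamma\le t$, so $\beta=\int_{s_\gamma}^\infty g_0$ is positive. Let
\[
I_\varepsilon=\{t:g_\gamma(t)<6\varepsilon g_0(t)\},\qquad\beta_\varepsilon=\int_{I_\varepsilon}g_0 .
\]
Since $g_\gamma>0$ exactly on $[0,s_\gamma)$, we have $\beta_\varepsilon\downarrow\beta$ as $\varepsilon\downarrow0$. Fix a rational $\varepsilon\le1/6$ with $\beta_\varepsilon-\beta+10\varepsilon\le\beta\eta/2$.

In the basic chain give each $v^+$ the price $1/ET$ and cost zero. Give each $v^-$ the price $1/\omega(\gamma)$ and cost $\gamma/\omega(\gamma)$. The coefficient $r_i\Fb-c_i$ in \eqref{profit} equals $g_0$ for a plus product. For a minus product it is at most $g_\gamma$, with equality before $s_\gamma$.

Take any schedule and put $X_t=\{v:v^+\in A_t\}$. Consider the contribution at time $t$ of a customer who starts at $v^+$. It is $g_0$ if $v\in X_t$. It is at most $g_\gamma$ if $v\notin X_t$ and $v^-\in A_t$. In the remaining case it is at most
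\[
3\varepsilon g_\gamma+(\varepsilon e_v+9\varepsilon^2)g_0,
\]
where $e_v\le3$ counts the arcs from $v$ into $X_t$. We always have $3\varepsilon g_\gamma\le g_\gamma/2$, and outside $I_\varepsilon$ we also have $\varepsilon e_vg_0\le g_\gamma/2$. Averaging over $v$, the integrand in \eqref{profit} is at most
\[
g_\gamma+(g_0-g_\gamma)\frac{|X_t|}m+\varepsilon g_0\mathbf 1_{I_\varepsilon}\frac{\cut(X_t)}m+9\varepsilon^2g_0 .
\]
The second term integrates to $m^{-1}\sum_v[G_0(\tau_{v^+})-G_\gamma(\tau_{v^+})]\le0$. In the no case, therefore,
\[
\pi^*\le1+\varepsilon\beta_\varepsilon(d-\eta)+9\varepsilon^2 .
\]

In the yes case take $X$ with $\cut(X)\ge dm$, and a constant $\bar\tau\ge s_\gamma$ with $2\int_{\bar\tau}^\infty g_0\le\varepsilon^2$. Keep every minus product until $s_\gamma$, keep $v^+$ until $\bar\tau$ for $v\in X$, and stock nothing else. The total order is at most $\bar\tau$, so any $C\ge\bar\tau$ will do. The integrand equals $g_0|X|/m+g_\gamma(1-|X|/m)$ before $s_\gamma$, and it is at least $g_0(|X|/m+\varepsilon d)$ on $[s_\gamma,\bar\tau)$. Hence
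\[
\pi^*\ge1+\varepsilon\beta d-\varepsilon^2 .
\]
The two bounds are at most 2, and they differ by at least $\varepsilon[\beta\eta-(\beta_\varepsilon-\beta)-10\varepsilon]\ge\varepsilon\beta\eta/2$. This gives a constant gap.
\end{proof}

To enlarge the gap we pass to a combinatorial problem. A \emph{ranked network} is a Markov chain on a finite acyclic digraph, with an initial probability distribution $\lambda$ and a substochastic transition matrix. Each node $i$ has a weight $W_i>0$ and a rank $\ell(i)\in\{1,\dots,L\}$, and the nodes of any path have distinct ranks.

Given a set $S$ of nodes, a node $i\in S$ is a \emph{record} if the random path visits $i$ and has not earlier visited a node of $S$ with higher rank. Let $R(S)$ be the expected total weight of the records, and let $R^*=\max_SR(S)$. Let $B(S)$ be the probability that the path meets $S$. Put $\Gamma=1+\eta^2/144$.

\begin{lem}\label{amplify}
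From an instance of Lemma \ref{cutgap} and an integer $k\ge1$ one can construct, in time $(2m+1)^{O(k)}$, a number $U\ge1$ and a ranked network with the following properties. It has $(2m+1)^k$ nodes and $L=13^k$ ranks, all weights belong to $\{1,2,4,\dots,2^k\}$, and every path has total weight at most $\Omega=14^k$. In the yes case $R^*\ge\Gamma^kU$, and in the no case $R^*\le U$.
\end{lem}

\begin{proof}
In the no case we prove the stronger bound $R(S)\le U\,B(S)$ for all $S$, because this is the form that composition preserves.

\emph{The case $k=1$.} Take the basic chain with $\varepsilon=\eta/18$. Add a node $o$, which every path visits just before it ends. For $v$ in layer $j$, give $v^-$ rank $7-j$ and $v^+$ rank $13-j$, both with weight 1. Give $o$ rank 13 and weight 2. A path has weight at most 14.

First let $o\notin S$, and put $X=\{v:v^+\in S\}$. Along a path the ranks of the plus nodes decrease, and so do those of the minus nodes. Hence there is at most one record of each sign, and $R(S)\le2B(S)$.

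Let $p_X$ be the probability that the path starts at $v^+$ with $v\notin X$ and later visits $u^+$ for some $u\in X$. If the path starts at $v^+$ with $v\in X$, this node is the only record. Otherwise there is a plus record exactly when the path visits some $u^+$ with $u\in X$. Therefore $R(S)\le1+p_X$, with equality if $S$ contains all minus nodes. Also
\[
\varepsilon\cut(X)/m\le p_X\le\varepsilon\cut(X)/m+9\varepsilon^2 .
\]

Adding $o$ to $S$ raises $R$ by exactly 2 and makes $B$ equal to 1. Set $U_1=3+\varepsilon d-\varepsilon\eta/2\in[2,4]$, and note that $9\varepsilon^2=\varepsilon\eta/2$. In the no case we obtain $R(S)\le U_1B(S)$, whether or not $S$ contains $o$. In the yes case $R^*\ge3+\varepsilon d\ge(1+\varepsilon\eta/8)U_1=\Gamma U_1$.

\emph{Composition.} Let $\mathcal N'$ and $\mathcal N''$ be ranked networks. Form $\mathcal N$ by replacing each node $i$ of $\mathcal N'$ by a copy of $\mathcal N''$, with nodes $(i,j)$. The new path follows a path of $\mathcal N'$ and runs through an independent path of $\mathcal N''$ in each copy that it visits. This is a Markov chain. It starts at $(i,j)$ with probability $\lambda'_i\lambda''_j$. From $(i,j)$ it moves to $(i,\tilde\jmath)$ with probability $p''_{j\tilde\jmath}$, and to $(\tilde\imath,\tilde\jmath)$ with $\tilde\imath\ne i$ with probability $(1-\sum_hp''_{jh})\,p'_{i\tilde\imath}\,\lambda''_{\tilde\jmath}$.

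Give $(i,j)$ the weight $W_i'W_j''$ and the rank $(\ell'(i),\ell''(j))$, in lexicographic order. Ranks are again distinct along every path. The numbers of nodes, the numbers of ranks and the bounds on path weight multiply.

Let $S$ be a set of nodes of $\mathcal N$, and let $S_i$ be its part in copy $i$. Draw the inner paths of all copies in advance, and let $Y$ be the set of those $i$ whose inner path meets $S_i$. Then $Y$ contains each $i$ independently with probability $B''(S_i)$.

Let $\psi_i$ be the probability that the outer path visits $i$ without earlier visiting a node of $Y$ with higher rank. The node $(i,j)$ is a record exactly when this event occurs and $j$ is a record of $S_i$ on the inner path of copy $i$. The two conditions are independent. Consequently
\[
R(S)=\sum_iW_i'\psi_iR''(S_i),\qquad E\,R'(Y)=\sum_iW_i'\psi_iB''(S_i),\qquad B(S)=E\,B'(Y).
\]
If $R'\le U'B'$ and $R''\le U''B''$ for all sets, it follows that
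\[
R(S)\le U''\,E\,R'(Y)\le U'U''\,B(S).
\]
On the other hand, let $S=S'\times S''$. Then $Y\subseteq S'$, so for $i\in S'$ the number $\psi_i$ is at least the probability that $i$ is a record of $S'$. Hence $R(S)\ge R'(S')R''(S'')$.

Composing $k$ copies of the first network proves the lemma with $U=U_1^k$.
\end{proof}

We now regard the nodes of this network as products and its chain as the substitution process. If products of different ranks earn their profit at well separated times, then the profit of a schedule counts records.

\begin{lem}\label{embed}
Let $0=t_0<t_1<\dots<t_L$. For each $\ell$ let $f_\ell$ be a probability density on $[0,t_\ell)$ with $\int_0^{t_{\ell-1}}f_\ell\le1/(2\Omega)$. For a schedule define
\[
\Phi=\sum_iW_i\int_0^\infty f_{\ell(i)}(t)\,\sigma_i(A_t)\,dt .
\]
Every schedule has $\Phi\le R^*+1/2$. Some schedule with $\tau_i\in\{0,t_{\ell(i)}\}$ for all $i$ has $\Phi\ge3R^*/4$.
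\end{lem}

\begin{proof}
Given a schedule, let $S=\{i:\tau_i>t_{\ell(i)-1}\}$. Suppose that $i$ has rank $\ell$ and is available at a time $t\in[t_{\ell-1},t_\ell)$. Then $i\in S$. Every $j\in S$ of higher rank is also available, because $\tau_j>t_{\ell(j)-1}\ge t_\ell$. So $\sigma_i(A_t)$ is at most the probability that $i$ is a record of $S$. The times in $[t_{\ell(i)-1},t_{\ell(i)})$ therefore contribute at most $R(S)$ to $\Phi$.

At earlier times, $\sigma_i(A_t)$ is at most the probability $\nu_i$ that the path visits $i$. Since $\sum_iW_i\nu_i\le\Omega$, these times contribute at most $1/2$.

Conversely, take $S$ with $R(S)=R^*$. Let $\tau_i=t_{\ell(i)}$ for $i\in S$, and $\tau_i=0$ otherwise. During $[t_{\ell-1},t_\ell)$ the available products are those of $S$ with rank at least $\ell$. No path has two nodes of rank $\ell$, so each $i\in S$ of rank $\ell$ then sells at a rate equal to its probability of being a record. Thus $\Phi\ge(1-1/(2\Omega))R^*\ge 3R^*/4$.
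\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(ii) and (iii)]
Set $\delta=\log_{100}\Gamma$. For part (ii) we choose $k\ge1$ with
\begin{equation}\label{choosek}
100^k\le\kappa,\qquad\alpha\le\Gamma^k/5 .
\end{equation}
If $\kappa=\infty$, any large $k$ will do. Otherwise take the largest integer $k$ with $100^k\le\kappa$. Then $\alpha\le\kappa^\delta/6\le\Gamma^{k+1}/6\le\Gamma^k/5$, and $\alpha\ge1$ forces $k\ge1$.

Build the network of Lemma \ref{amplify}. With $b=4k+1$ we have $Lb\le65^k<\kappa$ and $2^{-b}\le1/(2\Omega)$. Lemma \ref{kappa}(ii) gives $\gamma_1,\dots,\gamma_L$ such that $t_\ell=s_{\gamma_\ell}$ and $f_\ell=g_{\gamma_\ell}$ satisfy the hypotheses of Lemma \ref{embed}. For a product $i$ of rank $\ell$ put
\[
r_i=W_i/\omega(\gamma_\ell),\qquad c_i=\gamma_\ell r_i,\qquad a_i=1,
\]
and take any $C\ge t_L$.

Then $r_i\Fb-c_i\le W_if_\ell$, with equality before $t_\ell$. By \eqref{profit} every schedule has profit at most $\Phi$. The second schedule of Lemma \ref{embed} has profit equal to $\Phi$ and total order at most $t_L$. After the data are rounded, we thus have
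\begin{equation}\label{gap}
\pi^*\le2U\ \text{ in the no case},\qquad\pi^*\ge\Gamma^kU/2\ \text{ in the yes case}.
\end{equation}
By \eqref{choosek}, an $\alpha$-approximation earns at least $5U/2$ in the yes case, so it distinguishes the two cases. This proves (ii).

For part (iii), let $T$ have mean one. Put $K=8\Omega$, $u_\ell=K^{\ell-L-1}$ and $\gamma_\ell=1-u_\ell$. Then $s_{\gamma_\ell}=-\ln(1-u_\ell)\le2u_\ell$. From $e^{-t}\ge1-t$ we get $\omega(\gamma_\ell)\ge u_\ell^2/2$, and so $g_{\gamma_\ell}\le2/u_\ell$. Hence $G_{\gamma_\ell}(s_{\gamma_{\ell-1}})\le4/K=1/(2\Omega)$, and the same construction gives \eqref{gap} for every $k$.

The prices and costs are now explicit, and they can be computed to the required accuracy in time $2^{O(k)}$. The value $\pi(q)$ is the integral of a piecewise linear function against $e^{-t}$, so it can be computed to constant accuracy in time polynomial in the length of the data. Take $k=\lceil(\log m)^h\rceil$ with $h/(h+1)>1-\epsilon$. The reduction runs in quasi-polynomial time, and $\log n=O((\log m)^{h+1})$. Therefore $\Gamma^k/5\ge2^{(\log n)^{1-\epsilon}}$ for all large $m$.
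\end{proof}

\section{Optimization Algorithm}\label{algo}

We now show that a finite $\kappa$ is also sufficient for a constant ratio. The policy stocks a single assortment in proportion to its sales rates, so that all its products run out together.

The algorithm needs $\kappa$ pairs of rational constants. Let $\{s_1,\dots,s_\kappa\}$ satisfy \eqref{cover}, and choose rationals $H_j$ and $u_j$ with
\[
\tfrac45s_j\le H_j<s_j,\qquad M(s_j)/s_j\le u_j\le M(H_j)/H_j .
\]
This is possible because $M(s)/s$ is the average of the nonincreasing function $\Fb$ over $[0,s]$. If the two averages coincide, both equal 1. Since $H_j(u_j-\gamma)^+\ge\frac45(M(s_j)-\gamma s_j)$, condition \eqref{cover} gives
\begin{equation}\label{cover2}
\omega(\gamma)\le\frac52\sum_{j=1}^\kappa H_j(u_j-\gamma)^+\qquad\text{for all }\gamma\ge0 .
\end{equation}
Here the case $\gamma=0$ follows by continuity, and $\omega(\gamma)=0$ for $\gamma\ge1$.

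\medskip\noindent\underline{Algorithm}
\begin{itemize}
\item For each $j$ solve $Z_j=\max\{(u_jr-c)\cdot y:\ y\in H_j\mathcal P,\ a\cdot y\le C\}$. Keep an index $j$ with the largest value $Z$, and its solution $y$.
\item By Theorem \ref{thm:fixed}, write $y=\sum_h\xi_h\sigma(A^h)$ with at most $n+1$ terms, $\xi\ge0$ and $\sum_h\xi_h=H_j$.
\item For these sets, find a basic solution $\xi\ge0$ that maximizes $\sum_h\xi_h(u_jr-c)\cdot\sigma(A^h)$ subject to $\sum_h\xi_h\le H_j$ and $\sum_h\xi_h\,a\cdot\sigma(A^h)\le C$.
\item Return $q=\xi_h\sigma(A^h)$ for the index $h$ with the largest term in this objective.
\end{itemize}

\begin{thm}\label{thm:alg}
If $\kappa<\infty$, the algorithm is a $7\kappa$-approximation for the high-volume problem.
\end{thm}

\begin{proof}
The third step has value at least $Z$, and its basic solution has at most two positive entries. So the selected term is at least $Z/2$. The returned $q$ is feasible, and it is the order vector of the schedule that keeps $A^h$ until time $\xi_h$. Since $\xi_h\le H_j$, we have $M(\xi_h)\ge u_j\xi_h$. By \eqref{profit},
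\[
\pi(q)=\big(M(\xi_h)r-\xi_hc\big)\cdot\sigma(A^h)\ge Z/2 .
\]

It remains to bound $\pi^*$. Let $\theta=Z/C$, and for $u\ge0$ define
\[
\phi(u)=\max_A\,(ur-c-\theta a)\cdot\sigma(A).
\]
By linear programming duality and Theorem \ref{thm:fixed}, for each $j$ there is a $\theta_j\ge0$ with
\[
Z_j=\theta_jC+H_j\max_A\,(u_jr-c-\theta_ja)\cdot\sigma(A).
\]
Both terms are nonnegative, because $A$ may be empty. Hence $\theta_j\le\theta$, and so $H_j\phi(u_j)\le Z_j\le Z$.

The function $\phi$ is piecewise linear, convex and nondecreasing, with $\phi(0)=0$. It is therefore a finite sum $\phi(u)=\sum_lb_l(u-\gamma_l)^+$ with $b_l,\gamma_l\ge0$. By Lemma \ref{sched}, the capacity constraint and \eqref{cover2},
\[
\pi^*\le\theta C+\int_0^\infty\phi(\Fb(t))\,dt=Z+\sum_lb_l\,\omega(\gamma_l)\le Z+\frac52\sum_jH_j\phi(u_j)\le\frac72\,\kappa Z .
\]
Thus $\pi^*\le7\kappa\,\pi(q)$.
\end{proof}

Theorems \ref{thm:fixed}--\ref{thm:alg} and Lemma \ref{kappa}(i) give the classification.

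\begin{cor}
Assume $\mathrm P\ne\mathrm{NP}$, and let $T$ be positive with finite mean. The high-volume problem is solvable in polynomial time if $T$ is constant, and has no polynomial-time approximation scheme otherwise. It has a constant-factor approximation if and only if $t_{\min}>0$. In that case the infimum of the attainable ratios lies between $\kappa^\delta/6$ and $7\kappa$.
\end{cor}

\section{Limited Storage without Costs}\label{storage}

In this section $c=0$, so that only space limits the order. If space were unlimited, it would be enough to stock the best single-customer assortment in large quantities. If there were no substitution, we would have a separable knapsack problem. The next theorem shows that with both features present the difficulty again depends on the replenishment time.

We use the following result of \citet{DGSY}. For Markov chain choice and any fixed $\epsilon>0$, one can find in polynomial time a set $S$ with $\sum_{i\in S}a_i\le C$ whose value $r\cdot\sigma(S)$ is at least $1/3-\epsilon$ times the maximum over all such sets. Turning a static assortment into stock levels through a product-by-product lower bound is the approach of \citet{FHZ} and of the earlier reduction on which they build.

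\begin{thm}\label{thm:storage}
Let $c=0$ and $\rho\ge1$.
\begin{enumerate}
\item[(i)] If $ET^2\le\rho\,(ET)^2$, the Poisson problem has a $51(\log_2\rho+4)$-approximation.
\item[(ii)] Let $1\le\alpha\le(\log_2\rho)^\delta/6$. There is a finitely supported $T$ with $ET^2\le\rho\,(ET)^2$ for which, with general prices and sizes, neither the Poisson problem nor the high-volume problem has an $\alpha$-approximation unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $J=\lceil\log_24\rho\rceil$ and $t_0=0$. For $j=1,\dots,J$ put
\[
u_j=2^{-j},\qquad t_j=s_{u_j},\qquad H_j=M(t_j)/u_j .
\]
Since $\Fb>u_j$ before $t_j$, we have $H_j\ge t_j$, and thus $M(H_j)\ge u_jH_j$. By concavity, $M(s)\ge u_js$ for all $s\le H_j$. The Cauchy--Schwarz inequality gives $\int_{t_J}^\infty\Fb\le(u_JET^2)^{1/2}\le ET/2$, so this integral is at most $M(t_J)$.

Divide time into the intervals $[t_{j-1},t_j)$, with index $j$, and $[t_J,\infty)$, with index $J$. On an interval with index $j$ we have $\Fb\le2u_j$ and $\int\Fb\le u_jH_j$. Let $\Pi^*$ be the optimal profit. An optimal order earns an expected revenue $V\ge\Pi^*/(J+1)$ in one of these intervals, and we fix its index $j$. Define
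\[
\Psi(\theta)=\max\Big\{r\cdot\sigma(S):\ \sum_{i\in S}a_i\le C,\ \ r_i\ge\theta a_i\text{ for all }i\in S\Big\}.
\]
At any time the products with $r_i\ge\theta a_i$ earn revenue at a rate of at most $\Psi(\theta)$, because removing the other products can only raise their sales rates. The whole stock of the other products is worth at most $\theta C$, and the cycle reaches the interval with probability at most $2u_j$. Hence $V\le u_jH_j\Psi(\theta)+2u_j\theta C$. For $\theta=V/(4u_jC)$ this gives
\[
u_jH_j\Psi(\theta)\ge V/2,\qquad u_j\theta C=V/4 .
\]

Use the algorithm of \citet{DGSY} to find a set $S$ that is admissible for $\Psi(\theta)$ and has $r\cdot\sigma(S)\ge\Psi(\theta)/4$. Products are excluded by giving them a size above $C$. Let $y=H_j'\sigma(S)$, where $H_j'$ is a fixed rational in $[H_j/2,H_j]$.

If $D$ is Poisson with mean $\mu$ and $l\ge1$ is an integer, splitting $D$ into $l$ independent Poisson variables of equal mean shows that
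\[
E\min(l,D)\ge l(1-e^{-\mu/l})\ge(1-1/e)\min(l,\mu).
\]
When only products of $S$ are stocked, every customer whose path first meets $S$ at $i$ requests $i$. These customers form a Poisson stream of rate $\sigma_i(S)$. So every $Q$ supported on $S$ satisfies
\begin{equation}\label{cert}
\frac{\Pi(Q)}{1-1/e}\ge\sum_ir_i\,E\min\big(Q_i,\sigma_i(S)T\big)\ge u_j\sum_ir_i\min(Q_i,y_i),
\end{equation}
where the last step uses $M(s)\ge u_js$ for $s\le H_j$.

Suppose that $\lfloor y\rfloor$ is feasible. Since $\min(1,y_i)+\lfloor y_i\rfloor\ge y_i$, either $\lfloor y\rfloor$ or the indicator vector of $S$ makes the right side of \eqref{cert} at least $u_j\,r\cdot y/2\ge V/32$. Suppose instead that $\lfloor y\rfloor$ is infeasible. Take its units in decreasing order of size until the next one does not fit. They fill at least $C/2$, so the right side of \eqref{cert} is at least $u_j\theta C/2=V/8$.

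The algorithm tries every $j$ and each of the at most $n$ nonempty sets $\{i:r_i\ge\theta a_i\}$. It returns the candidate with the largest right side in \eqref{cert}. The profit is at least $(1-1/e)V/32\ge V/51$, and $J+1\le\log_2\rho+4$.

(ii) As in \eqref{choosek}, choose $k\ge1$ with $100^k\le\log_2\rho$ and $\alpha\le\Gamma^k/5$. Take the network of Lemma \ref{amplify} and put $K=4\Omega$. Let $T$ take the values $t_\ell=K^{2\ell}$, $\ell=1,\dots,L$, with $\Pr(T\ge t_\ell)=K^{1-\ell}$. Then
\[
K^{\ell+1}\le M(t_\ell)\le2K^{\ell+1}.
\]
Moreover $ET^2/(ET)^2\le t_L/ET\le K^L\le\rho$, because $L\log_2K\le13^k(4k+2)\le100^k$. The densities $f_\ell=\Fb\,\mathbf 1_{[0,t_\ell)}/M(t_\ell)$ have mass at most $2/K=1/(2\Omega)$ before $t_{\ell-1}$, so Lemma \ref{embed} applies. For a product $i$ of rank $\ell$ put
\[
r_i=W_i/M(t_\ell),\qquad a_i=W_i/t_\ell,
\]
and let $C=\Omega$.

Before $t_\ell$ we have $r_i\Fb=W_if_\ell$. From $t_\ell$ on we have $r_i\Fb\le W_iK^{-2\ell-1}=a_i/K$. Hence a feasible schedule has profit between $\Phi$ and $\Phi+C/K=\Phi+1/4$. The second schedule of Lemma \ref{embed} orders $q_i\le t_{\ell(i)}\nu_i$, where $\nu_i$ is the probability of visiting $i$. It is feasible because $\sum_iW_i\nu_i\le\Omega$. So \eqref{gap} holds, and the conclusion follows as in Theorem \ref{thm:hard}(ii).
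\end{proof}

\section{Conclusions and Extensions}\label{concl}

We have studied the many-product form of the model of \citet{BK} under Markov chain substitution. At high volume, and assuming $\mathrm P\ne\mathrm{NP}$, the distribution of the replenishment time decides what can be computed. A fixed time gives a linear program, and any randomness excludes an approximation scheme. A constant ratio is attainable exactly when there is a positive minimum time between deliveries. Without costs, a bounded coefficient of variation gives a constant ratio at every volume, but no single constant serves all distributions when products differ in size.

Two questions follow directly. The first is the correct exponent of $\kappa$, which our bounds place between a small $\delta$ and 1. The second is which restrictions on the substitution matrix remove the difficulty. Our reductions build a general acyclic chain, so they say nothing about special cases such as multinomial logit choice. The lower bound of Theorem \ref{thm:storage} likewise says nothing about products of equal size.

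\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{sched} (Schedules)}

(i) Put $x=\int_0^t\sigma(A_u)\,du$ and $z=\int_0^t\zeta(A_u)\,du$. Integrating \eqref{rates} gives the equation in \eqref{lcp}, and clearly $x\le q$ and $z\ge0$. If $z_i>0$, then $\tau_i<t$, so $x_i=q_i$. Hence $x=x(t,q)$. By Fubini's theorem $E\,x(T,q)=\int_0^\infty\Fb(t)\sigma(A_t)\,dt$, which gives \eqref{profit}.

(ii) Start with the stock $q$ and deplete it at the rate $\sigma(A)$, where $A$ is the current set of products with positive stock. The set changes at most $n$ times. As in part (i), the integrals of $\sigma$ and $\zeta$ solve \eqref{lcp}. After the last change $\sigma(A)=0$, since otherwise another product would run out. Replacing this last set by the empty set changes no sales and produces a schedule.

Its order vector $q'$ is the total quantity sold, so $q'\le q$. By part (i) it has the same sales as $q$ at all times, and therefore $\pi(q')\ge\pi(q)$. While the available set is $A$, the sales are the affine function of $t$ obtained from \eqref{lcp} by setting $z_i=0$ on $A$ and $x_i=q_i$ off $A$. Each stockout time thus comes from a linear system in the original data, and it can be computed in polynomial time. \qed

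\subsection{Proof of Lemma \ref{limit} (High-volume limit)}

Fix $t$. Let $\hat x_j$ and $\hat z_j$ count the successful and failed requests for $j$ up to time $t$, and put
\[
\xi=\hat x+\hat z-N\lambda t-P^\top\hat z .
\]
A request for $j$ fails only after $Q_j$ units have been sold. So $(\hat x,\hat z)$ solves \eqref{lcp} with $d=N\lambda t+\xi$ and $q=Q$. The solution for $d=N\lambda t$ has first component $Nx(t,Q/N)$. By \eqref{stab},
\[
|\hat x-Nx(t,Q/N)|\le\Lambda|\xi| .
\]

The variable $\xi_j$ is the sum of two terms. The first is the centered number of first requests for $j$, which has variance $N\lambda_jt$. The second adds, for every failed request at any product $i$, the indicator that the customer moves on to $j$, minus $p_{ij}$. Given the first requests, these summands are martingale differences with conditional variance at most $p_{ij}$. The expected number of visits of all customer paths to $i$ is $Nt(\Lambda\lambda)_i$, so $E\hat z\le Nt\Lambda\lambda$. Therefore
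\[
E\xi_j^2\le Nt\,(\lambda+P^\top\Lambda\lambda)_j=Nt\,(\Lambda\lambda)_j .
\]
It follows that $E|\hat x-Nx(t,Q/N)|\le\sqrt{Nt}\,\Lambda\sqrt{\Lambda\lambda}$. We multiply by $r$, average over $T$, and use $E\sqrt T\le\sqrt{ET}$. \qed

\subsection{Proof of Lemma \ref{kappa} (Covering number)}

(i) If $t_{\min}=0$, then $M(s)<s$ for every $s>0$. For any finite $\mathcal S$, the left side of \eqref{cover} is then negative when $\gamma$ is close to 1. Thus $\kappa=\infty$.

Let $t_{\min}>0$. Let $\mathcal S$ consist of $t_{\min}$, for which $M(t_{\min})=t_{\min}$, and of the points $s$ with $M(s)=2^jt_{\min}<ET$, $j\ge1$. There are at most $1+\log_2(ET/t_{\min})$ points. Given $\gamma$, we have $s_\gamma\ge t_{\min}$. The largest $s\in\mathcal S$ with $s\le s_\gamma$ satisfies $M(s_\gamma)\le2M(s)$. Since $1-\gamma s/M(s)$ is nonincreasing in $s$,
\[
M(s)-\gamma s\ge\frac{M(s)}{M(s_\gamma)}\,\omega(\gamma)\ge\frac{\omega(\gamma)}2 .
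\]

(ii) Call $\gamma_1>\gamma_2>\cdots$ a chain if $G_{\gamma_{j+1}}(s_{\gamma_j})\le1/2$ for all $j$. We first show that there are chains of every finite length below $\kappa$. Note that $s_\gamma\downarrow t_{\min}$ as $\gamma\uparrow1$. If $t_{\min}=0$, any chain can therefore be extended at the front.

Let $t_{\min}>0$, and put $\gamma_0=1$ and $t_0=t_{\min}$. Given $t_j$, let $\gamma_{j+1}$ be the largest $\gamma\in(0,1)$ with $G_\gamma(t_j)\le1/2$, and put $t_{j+1}=s_{\gamma_{j+1}}$. We stop if there is no such $\gamma$. If there is one, then there is a largest one. Indeed, $G_\gamma(t_j)$ is continuous in $\gamma$, and since $g_\gamma$ is nonincreasing, $G_\gamma(t_j)\ge t_{\min}/s_\gamma\to1$ as $\gamma\uparrow1$. Also $\gamma_{j+1}<\gamma_j$, because $G_\gamma(t_j)=1$ for $\gamma_j\le\gamma<1$. So $\gamma_1,\gamma_2,\dots$ is a chain.

For $\gamma\in(0,1)$ with $\gamma_{j+1}<\gamma\le\gamma_j$ we have $t_j\le s_\gamma$, and hence
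\[
M(t_j)-\gamma t_j=G_\gamma(t_j)\,\omega(\gamma)>\omega(\gamma)/2 .
\]
If the construction stops at $\gamma_h$, the same inequality holds with $j=h$ for all $\gamma\in(0,1)$ with $\gamma\le\gamma_h$. Then $\{t_0,\dots,t_h\}$ satisfies \eqref{cover}, so $h\ge\kappa-1$.

In either case there is a chain of length $Lb$. By \eqref{mlr}, for $i\ge1$,
\[
G_{\gamma_{j+i+1}}(s_{\gamma_j})\le G_{\gamma_{j+i}}(s_{\gamma_j})\,G_{\gamma_{j+i+1}}(s_{\gamma_{j+i}})\le\tfrac12\,G_{\gamma_{j+i}}(s_{\gamma_j}).
\]
Thus $G_{\gamma_{j+b}}(s_{\gamma_j})\le2^{-b}$, and every $b$-th element of the chain gives the required sequence. \qed

\end{document}
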